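# Entropic Smoothing Can Trap SGD at a Strict Saddle: A Sharp Criterion for Regular Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piat, Fadili, Jurie and Da Veiga minimize a robust risk by SGD with step-sizes $\gamma_k$. They replace each maximum over an $m$-dimensional perturbation set by a softmax at temperature $\tau_k$ over $N_k$ uniform samples, and conclude that cluster points are critical. We determine when strict saddles can be excluded as well. We construct polynomial per-sample losses whose robust risk is an indefinite quadratic form, and on which the method converges to the saddle with positive probability when cooling or sampling is too slow. We then prove a matching escape theorem.

Assume that the losses have Lipschitz gradients in the parameter and are Lipschitz in the perturbation, that the schedule decays regularly, and that the gradient noise is bounded and nondegenerate. Then interior strict saddles, smooth or on a smooth active manifold, are almost surely avoided for every loss if and only if

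$$\sum_k\gamma_k\exp\Big(-\lambda\,\frac{\tau_k\log(1/\tau_k)+N_k^{-1/m}}{\gamma_k}\Big)=+\infty\quad\text{for all }\lambda>0.$$

For $\gamma_k=(k+1)^{-a}$ with $0<a\le1$, $\tau_k\asymp k^{-b}$ and $N_k\asymp k^c$, this means $b>a$ and $c\ge am$.

**Keywords** Robust optimization, Entropic smoothing, SGD, Strict saddles, Cooling schedules, Lower bounds.

## 1 Introduction

Training a model against worst-case perturbations requires solving a maximization problem for every data point. That problem is rarely concave, and a softmax over random perturbations is a convenient substitute. As the temperature vanishes and the sample grows, the resulting objective converges uniformly to the robust one.

Uniform convergence does not preserve the stability of critical points. Noisy gradient methods usually avoid strict saddles, but smoothing can create a shallow well next to a saddle. As the smoothing is removed, the well shrinks to the saddle and may carry the iterates with it. This paper determines, for regular schedules, exactly when that can happen.

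### 1.1 Problem statement

Let $\mathcal C\subset\mathbb R^m$ be a perturbation set and $\Xi\subset\mathbb R^p$ a parameter set. For a loss $\mathcal L$ and data $z_1,\dots,z_M$, write $\ell_i(\theta,u)=\mathcal L(\theta,z_i+u)$. The robust problem is

$$\min_{\theta\in\Xi}\ G(\theta)=\frac1M\sum_{i=1}^Mg_i(\theta),\qquad g_i(\theta)=\max_{u\in\mathcal C}\ell_i(\theta,u).$$

At iteration $k$, Algorithm 3 of Piat, Fadili, Jurie and Da Veiga [1] draws a uniform mini-batch $B_k$ of size $b_k$ and independent uniform points $u_1,\dots,u_{N_k}\in\mathcal C$. It computes

$$d_k=\frac1{b_k}\sum_{i\in B_k}\sum_{n=1}^{N_k}w_{in}\nabla_\theta\ell_i(\theta_k,u_n),\qquad w_{in}=\frac{e^{\ell_i(\theta_k,u_n)/\tau_k}}{\sum_{n'}e^{\ell_i(\theta_k,u_{n'})/\tau_k}},$$

and updates

$$\theta_{k+1}=\mathrm P_\Xi\big(\theta_k-\gamma_k(d_k+\nu_k)\big).\tag{1}$$

In [1], $\nu_k=0$. Our positive results also allow injected noise $\nu_k$.

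Theorem 5.5 of [1] states that, for definable data, all cluster points are almost surely critical. It assumes $\sum\gamma_k=+\infty$, $\sum\gamma_k^2<+\infty$, and the coupling (H.7) of [1], namely

$$\tau_k\to0,\qquad e^{\omega/\tau_k}/\sqrt{N_k}\to0,\tag{2}$$

where $\omega$ is the oscillation of the loss. No condition links the temperature to the step-size. We ask which schedules $(\gamma_k,\tau_k,N_k)$ also rule out convergence to a strict saddle of $G$.

### 1.2 Contributions

Put $\Delta(\tau,N)=\tau\log(1/\tau)+N^{-1/m}$. Under the assumptions of Section 2 on the losses, the schedule and the noise, we prove the following.

1. **A lower bound.** For every $m$ we give a problem with two parameters and four data points whose robust risk is an indefinite quadratic form. Its saddle attracts (1) with positive probability whenever $\Delta(\tau_k,N_k)/\gamma_k$ grows fast enough to make an explicit series converge (Theorem 4.1).

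2. **A matching escape theorem.** Divergence of a series of the same form forces escape from an interior strict saddle, including a nonsmooth one on an active manifold (Theorem 5.1). Together, the two theorems give the criterion in the abstract (Theorem 5.2).

3. **The role of concavity.** For losses concave in the perturbation, and when $N_k^{-1/m}=O(\tau_k)$, the exact criterion has $\tau_k$ in place of $\Delta(\tau_k,N_k)$. The corresponding trap is affine in the perturbation.

4. **The cost of the coupling (2).** For $\gamma_k=(k+1)^{-a}$, no regular schedule with (2) and $\log N_k=O(k^a)$ guarantees saddle avoidance. Without (2), order $k^{am}$ samples per iteration suffice, and this exponent is optimal (Corollary 5.3).

### 1.3 Relation to prior work

Besides [1], entropic smoothing of robust objectives is analyzed by Le [2] and by Liu, Khan, Mancino-Ball and Xu [3]. Their guarantees for nonconvex problems concern first-order stationarity. We know of no earlier result on saddle avoidance for (1).

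For smooth stochastic approximation, avoidance of unstable equilibria goes back to Pemantle [4] and to Brandière and Duflo [5]; see [6] for recent extensions. The theorem of [5] tolerates a square-summable bias. In our example the bias is of order $\Delta(\tau_k,N_k)^{1/2}$, so that route would require $\sum_k\Delta(\tau_k,N_k)<+\infty$, which is much stronger than our criterion.

Davis and Drusvyatskiy [7] introduced active strict saddles. Their avoidance by the stochastic subgradient method is proved in [8, 9], for unbiased subgradients and under Verdier-type conditions. From [4, 5, 8, 9] we borrow the plan of projecting onto the active manifold and measuring the distance to a center-stable manifold. Our proof needs no Verdier-type condition. It also allows the bias to exceed the typical fluctuations of the iterates, so that escape is a rare event. Li and Hu [10] give a different failure of avoidance, at sharply repulsive points of nonregular functions. Our objective is a quadratic form, and the failure comes from the smoothing.

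The form of our criterion recalls Hajek's condition for simulated annealing [11]. Here the step-size plays the part of the annealing temperature, while the softmax temperature sets the depth of the well. The accuracy bounds of Section 3 are variants of known estimates: see [1, Theorem 4.2], the Monte Carlo bounds of Holzmüller and Bach [12], and, for concave maximization, Kalai and Vempala [13].

### 1.4 Organization of the paper

Section 2 fixes definitions and assumptions. Section 3 bounds the error of the sampled direction. Section 4 constructs the trap, and Section 5 gives the escape theorem and the criterion. Proofs are collected in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 Preliminaries

Norms are Euclidean. We write $x_k\asymp y_k$ if $x_k/y_k$ stays between two positive constants for large $k$. Let $\mathcal F_k$ be the history before the draws of iteration $k$, and set

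$$v_k=\mathbb E[d_k\mid\mathcal F_k],\qquad \xi_k=d_k+\nu_k-v_k.$$

**Strict saddles** We use the linear-growth form of the notion in [7]. A point $\theta^\star\in\operatorname{int}\Xi$ is a *strict saddle* if it lies on a $\mathscr C^4$ submanifold $\mathcal M$ with the following properties.

- The restriction $G|_{\mathcal M}$ is $\mathscr C^4$, its gradient vanishes at $\theta^\star$, and its Hessian there has a negative eigenvalue.
- For some $\kappa>0$ and all $\theta$ near $\theta^\star$,
$$G(\theta)\ge G(\mathrm P_{\mathcal M}\theta)+\kappa\operatorname{dist}(\theta,\mathcal M).\tag{3}$$

Taking $\mathcal M$ open gives the usual smooth strict saddles.

**Regular sequences** A positive sequence $(\delta_k)$ is *regular* if $\delta_k\to0$ and, for some $A\ge1$ and all large $k$,

$$1\le\delta_k/\delta_{k+1}\le1+A\gamma_k.$$

We use one constant $A$ for the finitely many regular sequences in a statement, and define

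$$\mathcal S_\delta(\lambda)=\sum_k\gamma_k\exp(-\lambda\delta_k/\gamma_k).$$

If $(\gamma_k)$ is regular, then eventually $1/\gamma_{k+1}\le1/\gamma_k+A$, so $\sum\gamma_k=+\infty$. Let $k^+$ be the smallest index with $\sum_{k\le j<k^+}\gamma_j\ge1$. For large $k$ this sum is at most $2$. Hence a regular sequence decreases by a factor of at most $e^{2A}$ on $[k,k^+]$.

### 2.2 Main assumptions

**(C.1)** The sets $\Xi$ and $\mathcal C$ are convex and compact, and $\mathcal C$ has nonempty interior. Each $\ell_i$ is Lipschitz in $u$, uniformly in $\theta\in\Xi$, and differentiable in $\theta$ near $\Xi$. The gradient $\nabla_\theta\ell_i$ is jointly continuous and $\Lambda$-Lipschitz in $\theta$, with $\Lambda>0$. The $\nu_k$ are uniformly bounded and $\mathbb E[\nu_k\mid\mathcal F_k]=0$.

**(C.2)** The schedule is deterministic, $(\gamma_k)$ is regular, $\tau_k\to0$ and $N_k\to+\infty$.

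**(C.3)** There is $\sigma_0>0$ such that, for large $k$, $\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_k]\succeq\sigma_0^2I$ whenever $\theta_k$ lies in a fixed neighborhood of the saddle under consideration.

**Remark 2.1.** Assumption (C.1) is essentially the setting of [1] with a Lipschitz modulus in the perturbation. It makes $v_k$ and $\xi_k$ uniformly bounded. For $\gamma_k=(k+1)^{-a}$ with $0<a\le1$, every vanishing sequence of the form $k^{-b}(\log k)^{b'}$ is regular, and so are sums of such sequences. Assumption (C.3) is a standard excitation condition. It may come from the mini-batches, and it always holds if $\nu_k$ is drawn independently and uniformly from a fixed ball centered at the origin.

## 3 Accuracy of the sampled direction

The escape theorem uses only one property of the softmax: its mean direction satisfies a subgradient inequality up to a small additive error.

**Proposition 3.1.** *Assume (C.1), and let $0<\tau\le1/e$.*

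*(i) Let $W:\mathcal C\to\mathbb R_+$ have minimum $0$ and Lipschitz constant at most $l/\operatorname{diam}\mathcal C$, where $l\ge1$. Let $u_1,\dots,u_N$ be independent and uniform, with normalized weights $w_n\propto e^{-W(u_n)/\tau}$. Then*

$$\mathbb E\sum_nw_nW(u_n)\le C\,\Delta(\tau,N),$$

*where $C$ depends only on $m$ and $l$. If $W$ is convex, $\Delta(\tau,N)$ can be replaced by $\tau+N^{-1/m}$.*

*(ii) There is a constant $C$ such that, whenever $\tau_k\le1/e$, every $\theta'\in\Xi$ satisfies*

$$G(\theta')\ge G(\theta_k)+\langle v_k,\theta'-\theta_k\rangle-\frac\Lambda2\|\theta'-\theta_k\|^2-C\Delta(\tau_k,N_k).\tag{4}$$

*If every $\ell_i(\theta,\cdot)$ is concave, $\Delta(\tau_k,N_k)$ can be replaced by $\tau_k+N_k^{-1/m}$.*

The proof is in Appendix A.1.

## 4 A strict saddle that attracts the iterates

Take $\mathcal C=[-1,1]^m$ and $\Xi=[-R,R]^2$ with $R\ge1$. Define

$$s(u)=\frac1{2m}\sum_{n=1}^m(1+u^{(n)})\in[0,1],\qquad Q(\theta)=\frac A2(\theta_1^2+4\theta_1\theta_2+\theta_2^2),$$

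where $u^{(n)}$ are the coordinates of $u$. In these formulas, $\theta_1$ and $\theta_2$ are the coordinates of $\theta$. For $K,\sigma>0$ and $\chi\in\{0,1\}$, consider the four losses

$$\ell_{j,\pm}(\theta,u)=Q(\theta)\pm\sigma\theta_j-s(u)\big[\chi(1-2s(u))^2+K\theta_j^2\big],\qquad j=1,2.\tag{5}$$

They are polynomials, and they are affine in $u$ when $\chi=0$. To write them as $\mathcal L(\theta,z_i+u)$, place four data points far apart and glue with semialgebraic $\mathscr C^2$ cutoffs. Adding a constant makes the loss nonnegative. The example therefore lies in the definable setting of [1].

Each maximum over $u$ is attained at $s=0$. Thus $g_{j,\pm}=Q\pm\sigma\theta_j$ and $G=Q$. The Hessian of $G$ has eigenvalues $3A$ and $-A$, so the origin is a strict saddle.

We run (1) with $b_k=1$ and $\nu_k=0$. Then $d_k$ equals a uniformly chosen element of $\{\pm\sigma e_1,\pm\sigma e_2\}$ up to $O(\|\theta_k\|)$, so (C.3) holds at the origin.

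**Theorem 4.1.** *Assume (C.2), and let $(\delta_k)$ be regular. Suppose that one of the following holds:*

- *$\chi=1$ and $\delta_k\asymp\Delta(\tau_k,N_k)$;*
- *$\chi=0$, $\delta_k\asymp\tau_k$ and $N_k^{-1/m}=O(\tau_k)$.*

*There are positive constants $K,c_0,\alpha,\beta$, with $3\alpha<\beta$ and independent of $\sigma$ and $R$, such that the following holds whenever $\mathcal S_\delta(c_0/\sigma^2)<+\infty$.*

*(i) For all large $k_0$, on the event $\theta_{k_0}\in(3\alpha\sqrt{\delta_{k_0}},\beta\sqrt{\delta_{k_0}})^2$,*

$$\mathbb P(\theta_k\to0\mid\mathcal F_{k_0})\ge1-4\sum_{k\ge k_0}\gamma_k\exp\Big(-\frac{c_0\delta_k}{\sigma^2\gamma_k}\Big).$$

*(ii) If $R$ is large enough, then $\mathbb P(\theta_k\to0)>0$ for every $\theta_0$ in a nonempty open set.*

The proof is in Appendix A.3. It rests on the behavior of the softmax for

$$W_t(u)=s(u)\big[\chi(1-2s(u))^2+t\big].$$

Let $\pi_{\tau,N}(t)=\mathbb E\sum_nw_ns(u_n)$, with normalized weights $w_n\propto e^{-W_t(u_n)/\tau}$. At a point $\theta$, the $j$-th coordinate of the mean direction is

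$$\partial_jQ(\theta)-K\theta_j\,\pi_{\tau,N}(K\theta_j^2).\tag{6}$$

The second term, which is absent under exact maximization, pushes $\theta_j$ away from zero.

**Lemma 4.2.** *If $\chi=0$, then $\pi_{\tau,N}(t)\ge1/8$ for $0\le t\le\tau$. If $\chi=1$, there is $c=c(m)>0$ such that, for $\tau$ small and $N$ large, $\pi_{\tau,N}(t)\ge1/8$ for $0\le t\le c\,\Delta(\tau,N)$.*

The proof is in Appendix A.2. For $\chi=1$, the true maximizer is a corner of the cube. It competes with the slightly suboptimal section $\{s=1/2\}$, whose neighborhood has far more volume. The softmax prefers the section until its deficit is of order $\Delta(\tau,N)$. Both coordinate axes therefore repel the iterates near the origin. This keeps them in the positive quadrant, where $Q$ has its minimum at the saddle.

## 5 Escape and the exact criterion

### 5.1 Escape from a strict saddle

**Theorem 5.1.** *Assume (C.1) and (C.2), and let $\theta^\star$ be a strict saddle at which (C.3) holds. Let $(\delta_k)$ be regular with $\Delta(\tau_k,N_k)=O(\delta_k)$. If the losses are concave in $u$, it suffices that $\tau_k+N_k^{-1/m}=O(\delta_k)$.*

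*There are $\lambda>0$ and a neighborhood $U$ of $\theta^\star$, depending only on the problem and the constants in these assumptions, such that $\mathcal S_\delta(\lambda)=+\infty$ implies that almost surely $\theta_k\notin U$ infinitely often. In particular, $\mathbb P(\theta_k\to\theta^\star)=0$ in that case.*

The proof is in Appendix A.4.

### 5.2 Safe schedules

Fix $m$. Call a schedule *safe* if $\mathbb P(\theta_k\to\theta^\star)=0$ for every instance satisfying (C.1), all batch sizes, every initial point, and every strict saddle $\theta^\star$ at which (C.3) holds. Call it *safe for concave losses* if this holds for the instances that are concave in $u$.

**Theorem 5.2.** *Assume (C.2), and let $(\delta_k)$ be regular.*

*(i) If $\delta_k\asymp\Delta(\tau_k,N_k)$, the schedule is safe if and only if $\mathcal S_\delta(\lambda)=+\infty$ for all $\lambda>0$.*

*(ii) If $\delta_k\asymp\tau_k$ and $N_k^{-1/m}=O(\tau_k)$, the schedule is safe for concave losses if and only if $\mathcal S_\delta(\lambda)=+\infty$ for all $\lambda>0$.*

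*Proof.* Sufficiency is Theorem 5.1. If $\mathcal S_\delta(\lambda)<+\infty$ for some $\lambda$, apply Theorem 4.1(ii) with $\sigma^2=c_0/\lambda$. □

**Corollary 5.3.** *Let $\gamma_k=(k+1)^{-a}$ with $0<a\le1$. Assume (C.2), and suppose that $\Delta(\tau_k,N_k)\asymp\delta_k$ for a regular sequence $(\delta_k)$.*

*(i) If $a<1$, the schedule is safe if and only if $\liminf_k\delta_k/(\gamma_k\log k)=0$.*

*(ii) If $\tau_k\asymp k^{-b}$ and $N_k\asymp k^c$ with $b,c>0$, it is safe if and only if $b>a$ and $c\ge am$.*

*(iii) If (2) holds for some $\omega>0$ and $\log N_k=O(k^a)$, it is not safe.*

In particular, $\tau_k\asymp\gamma_k$ with $N_k\asymp k^{am}$ is safe for concave losses but not in general. Slightly faster cooling upgrades criticality to local minimality, provided the other critical points are strict saddles.

**Corollary 5.4.** *Assume (C.1), (C.2), $\sum\gamma_k^2<+\infty$ and $\Delta(\tau_k,N_k)=O(\gamma_k)$. Suppose that $G$ has finitely many Clarke critical points on $\Xi$, each of which is a local minimizer or a strict saddle satisfying (C.3). Then $\theta_k$ converges almost surely to a local minimizer.*

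Both corollaries are proved in Appendix A.5.

## 6 Conclusion

For regular schedules and nondegenerate bounded noise, one series decides whether sampled entropic smoothing preserves saddle avoidance for all losses in our class. With power-law steps, a guarantee requires cooling about as fast as the step-size decays, which the coupling (2) permits only with superpolynomial sample sizes.

The criterion is a worst-case statement. In our examples the inner maximizer is not unique at the saddle, and we do not claim that traps occur for generic losses. We have not determined the critical value of $\lambda$ for a given loss, nor treated saddles on the boundary of $\Xi$.

## A Proofs

### A.1 Proof of Proposition 3.1

(i) Let $u$ be uniform on $\mathcal C$, let $V(t)=\mathbb P(W(u)\le t)$, and choose $u^\star$ with $W(u^\star)=0$. For $t\in[0,1]$, the set $u^\star+t(\mathcal C-u^\star)\subset\mathcal C$ has relative volume $t^m$, and $W\le lt$ on it. Thus $V(lt)\ge t^m$. With $W_{\min}=\min_nW(u_n)$, this gives

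$$\mathbb EW_{\min}\le l\int_0^1e^{-Nt^m}\,\mathrm dt\le lN^{-1/m}.$$

Put $Z_t=\sum_ne^{-W(u_n)/t}$. Jensen's inequality yields

$$\sum_nw_nW(u_n)\le2\tau\log\sum_nw_ne^{W(u_n)/(2\tau)}=2\tau\log\frac{Z_{2\tau}}{Z_\tau}.$$

Let $B$ count the samples with $W(u_n)\le\tau$. Treating $B=0$ and $B\ge1$ separately, we see that

$$Z_\tau\ge\frac{B+1}{2e}\,e^{-W_{\min}/\tau}.$$

Since $B$ is binomial, $\mathbb E[1/(B+1)]\le1/(NV(\tau))$. Applying Jensen's inequality to $\log Z_{2\tau}$ and to $\log(1/(B+1))$, we obtain

$$\mathbb E\sum_nw_nW(u_n)\le2\tau\log\frac{2e\,\mathbb Ee^{-W(u)/(2\tau)}}{V(\tau)}+2lN^{-1/m}.$$

The general bound follows from $V(\tau)\ge(\tau/l)^m$.

If $W$ is convex, contracting a sublevel set toward $u^\star$ gives $V(r\tau)\le r^mV(\tau)$ for $r\ge1$. Hence

$$\mathbb Ee^{-W(u)/(2\tau)}=\int_0^\infty e^{-t}V(2\tau t)\,\mathrm dt\le V(\tau)\int_0^\infty e^{-t}\max(1,2t)^m\,\mathrm dt.$$

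The logarithm is then bounded in terms of $m$.

(ii) Put $W_i=g_i(\theta_k)-\ell_i(\theta_k,\cdot)$. For every sample $u_n$,

$$g_i(\theta')\ge\ell_i(\theta',u_n)\ge g_i(\theta_k)-W_i(u_n)+\langle\nabla_\theta\ell_i(\theta_k,u_n),\theta'-\theta_k\rangle-\frac\Lambda2\|\theta'-\theta_k\|^2.$$

Average with the weights $w_{in}$, take conditional expectations, apply (i), and average over $i$. □

### A.2 Proof of Lemma 4.2

If $\chi=0$ and $t\le\tau$, every weight is at least $1/(eN)$. Hence $\pi_{\tau,N}(t)\ge1/(2e)>1/8$.

Let $\chi=1$. The variable $s$ is the mean of $m$ independent uniform variables on $[0,1]$, and its density is symmetric and unimodal. For $r\in[0,1]$ we therefore have

$$\mathbb P(s\le r)\le(mr)^m,\qquad\mathbb Ee^{-s/(8\tau)}\le(8m\tau)^m,\qquad\mathbb P(|1-2s|\le r)\ge r.$$

Write $s_n=s(u_n)$. Set $r_0=(10N)^{-1/m}/m$ and $r_1=\max(\sqrt\tau,40/N)$. For $\tau$ small and $N$ large, $r_1\le1/2$. By the union bound, Markov's inequality and Chebyshev's inequality respectively, each of the following events has probability at least $0.9$:

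- all $s_n$ exceed $r_0$;
- $\sum_ne^{-s_n/(8\tau)}\le10N(8m\tau)^m$;
- at least $Nr_1/2$ samples satisfy $|1-2s_n|\le r_1$.

Work on their intersection. A sample with $s_n<1/4$ has $W_t\ge s_n/4\ge r_0/8+s_n/8$. A sample with $|1-2s_n|\le r_1$ has $s_n\ge1/4$ and $W_t\le r_1^2+t$. Consequently

$$\frac{\sum_{s_n<1/4}w_n}{\sum_{s_n\ge1/4}w_n}\le\frac{20(8m\tau)^m}{\sqrt\tau}\exp\Big(\frac{r_1^2+t-r_0/8}\tau\Big).\tag{7}$$

Choose $c=10^{-1/m}/(16m)$, so that $cN^{-1/m}=r_0/16$. For large $N$,

$$r_1^2\le\tau+1600/N^2\le\tau+r_0/16.$$

If $t\le c\Delta(\tau,N)$, the exponent in (7) is thus at most $1+c\log(1/\tau)$. The ratio is then $O(\tau^{m-1/2-c})$, which is below $1/9$ for small $\tau$. It follows that $\pi_{\tau,N}(t)\ge0.7\cdot0.9/4>1/8$. □

### A.3 Proof of Theorem 4.1

Write $\pi_k=\pi_{\tau_k,N_k}$ and $r_k=\sqrt{\delta_k}$. A second subscript denotes a coordinate.

For $0\le t\le1$, the functions $W_t$ are uniformly Lipschitz, have minimum $0$, and satisfy $ts\le W_t$. They are convex when $\chi=0$. Proposition 3.1(i) and Lemma 4.2 therefore give constants $c_1,C_1>0$, independent of $K,\sigma,R$, such that for large $k$

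$$t\,\pi_k(t)\le C_1\delta_k\quad(0\le t\le1),\qquad\pi_k(t)\ge\tfrac18\quad(0\le t\le c_1\delta_k).\tag{8}$$

Regularity also gives

$$0\le r_k-r_{k+1}\le\tfrac A2\gamma_kr_k.\tag{9}$$

Choose $\beta$ with $A\beta/2-C_1/\beta\ge1$. Put $\alpha=\sqrt{c_1/(9K)}$, and take $K$ so large that

$$3\alpha<\beta,\qquad K\alpha/8-9A\beta\ge1.$$

Define the shrinking square $\mathcal R_k=[\alpha r_k,3\beta r_k]^2$. For large $k$, uniformly in $R\ge1$, the condition $\theta_k\in\mathcal R_k$ implies that $K\theta_{k,j}^2\le1$, that $|\xi_{k,j}|\le2\sigma$, and that the projection in (1) is inactive.

**The drift points inward.** Let $\theta_k\in\mathcal R_k$. By (6) and (8),

$$\theta_{k,j}\ge\beta r_k\ \Longrightarrow\ -v_{k,j}\le-A\theta_{k,j}+\frac{C_1\delta_k}{\theta_{k,j}}\le\Big(-A\beta+\frac{C_1}\beta\Big)r_k,$$

$$\theta_{k,j}\le3\alpha r_k\ \Longrightarrow\ -v_{k,j}\ge\Big(\frac{K\alpha}8-9A\beta\Big)r_k\ge r_k.$$

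Let $X_k$ be any of the four processes $\theta_{k,j}-\beta r_k$ and $3\alpha r_k-\theta_{k,j}$. Using (9), we obtain

$$\theta_k\in\mathcal R_k,\ X_k>0\quad\Longrightarrow\quad X_{k+1}\le X_k-\gamma_kr_k\mp\gamma_k\xi_{k,j},\tag{10}$$

with a fixed sign for each process. If $\theta_k\notin\mathcal R_k$, one of the four processes exceeds $2\alpha r_k$.

**The noise is small on every block.** Set $k_{n+1}=k_n^+$. Let $T$ be the first index $k\ge k_0$ with $\theta_k\notin\mathcal R_k$. For a constant $\epsilon>0$ fixed below, let $E$ be the event that

$$\max_{k_n\le k\le k_{n+1}}\Big|\sum_{k_n\le i<k}\gamma_i\xi_{i,j}\mathbf 1_{i<T}\Big|\le\epsilon r_{k_n}\qquad\text{for all }n\ge0,\ j=1,2.$$

On block $n$ we have $\sum\gamma_i^2\le2\gamma_{k_n}$. The maximal Azuma–Hoeffding inequality gives

$$\mathbb P(E^c\mid\mathcal F_{k_0})\le4\sum_n\exp\Big(-\frac{\epsilon^2\delta_{k_n}}{16\sigma^2\gamma_{k_n}}\Big)\le4\sum_{k\ge k_0}\gamma_k\exp\Big(-\frac{c_0\delta_k}{\sigma^2\gamma_k}\Big),$$

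where $c_0=\epsilon^2e^{-2A}/16$.

Convergence of this series forces $\delta_k/\gamma_k\to+\infty$. Otherwise, infinitely many blocks $[k,k^+)$ would each contribute a fixed positive amount. In particular, $\gamma_k=o(r_{k+1})$.

**There is no exit on $E$.** Under the hypothesis of (i), all four processes are negative at $k_0$. Suppose that $E$ occurs and $T<+\infty$. Choose a process with $X_T>2\alpha r_T$. Let $k'<T$ be the last index at which $X_{k'}\le0$, and put

$$\Sigma=\sum_{k'<i<T}\gamma_ir_i.$$

By (9), $r_{k'+1}\le r_T+A\Sigma/2$. One step changes $X$ by $O(\gamma_{k'})$, so $X_{k'+1}\le\epsilon r_{k'+1}$ if $k_0$ is large.

Each block meeting $(k',T)$ contributes at most $2\epsilon r_{k_n}$ to the noise sum over that interval. For a complete block, $r_{k_n}\le e^A\sum_{k_n\le i<k_{n+1}}\gamma_ir_i$. For each of the at most two incomplete blocks, $r_{k_n}\le e^Ar_{k'+1}$. Summing (10) therefore yields

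$$X_T\le C_A\,\epsilon\,(r_T+\Sigma)-\Sigma,$$

where $C_A$ depends only on $A$. With $\epsilon=\min(1,\alpha)/C_A$, this gives $X_T\le\alpha r_T$, a contradiction. Hence on $E$ the iterates stay in $\mathcal R_k$ and converge to $0$. This proves (i).

**Reaching the square.** Fix $k_0$ for which the bound in (i) is positive. Consider the unprojected iteration for $k<k_0$ when the selected datum is always $(1,+)$ and all samples equal one point $u$. Each step is then an affine map of $\theta$, with determinant

$$\big(1-\gamma_kA+2\gamma_kKs(u)\big)(1-\gamma_kA)-4\gamma_k^2A^2.$$

This vanishes for at most one value of $s(u)$. Choose $u\in\operatorname{int}\mathcal C$ making all $k_0$ maps invertible. Some $\theta_0$ is then sent to the center of $(3\alpha r_{k_0},\beta r_{k_0})^2$. Take $R$ so large that this finite path lies in $\operatorname{int}\Xi$.

For the same data choices, continuity shows that all nearby initial points and all samples close to $u$ lead into the open square. These draws have positive probability, so (ii) follows from (i). □

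### A.4 Proof of Theorem 5.1

Let $U$ be a small ball around $\theta^\star$, of radius at most $\min(\kappa/8,\kappa/\Lambda)$. All indices below are large. Thus $\mathrm P_\Xi$ is inactive on steps starting in $U$, and (4) holds with error $C\delta_k$. Set

$$\eta_k=\delta_k+\gamma_k,\qquad\bar\theta_k=\mathrm P_{\mathcal M}\theta_k,\qquad\rho_k=\|\theta_k-\bar\theta_k\|.$$

The sequence $(\eta_k)$ is regular. When an argument starts at index $k$, probabilities are conditional on $\mathcal F_k$, and $T$ is the first $j\ge k$ with $\theta_j\notin U$. Constants $C$ may change from line to line. They do not depend on the parameters $D$ and $D'$ introduced below.

**Step 1: two one-step inequalities.** Let $\theta_k\in U$. Taking $\theta'=\bar\theta_k$ in (4) and using (3) gives

$$\langle v_k,\theta_k-\bar\theta_k\rangle\ge\kappa\rho_k/2-C\delta_k.$$

Since $\rho_{k+1}\le\|\theta_{k+1}-\bar\theta_k\|$, it follows that

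$$\rho_{k+1}^2\le\rho_k^2-\kappa\gamma_k\rho_k+C\gamma_k\eta_k-2\gamma_k\langle\xi_k,\theta_k-\bar\theta_k\rangle.\tag{11}$$

Next, let $e$ be a unit tangent vector to $\mathcal M$ at $\bar\theta_k$. For small $t>0$, apply (4) to

$$\theta'=\mathrm P_{\mathcal M}(\bar\theta_k+te)=\bar\theta_k+te+O(t^2).$$

Expanding $G|_{\mathcal M}$ and using $G(\theta_k)\ge G(\bar\theta_k)$, we get

$$t\langle v_k-\nabla_{\mathcal M}G(\bar\theta_k),e\rangle\le C(t^2+\rho_k+\delta_k).$$

Take $t=\sqrt{\rho_k+\delta_k}$. With $\Pi_k$ the projector onto the tangent space at $\bar\theta_k$, this gives

$$\|\Pi_kv_k-\nabla_{\mathcal M}G(\bar\theta_k)\|\le C\sqrt{\rho_k+\delta_k}.\tag{12}$$

Chart $\mathcal M$ by orthogonal projection onto its tangent space at $\theta^\star$. Write the coordinates as $(y_-,y_+)$, where $y_-$ corresponds to the negative eigenvalues of the Hessian. In this chart, the field $-\nabla_{\mathcal M}G$ is $\mathscr C^3$. The center-stable manifold theorem [14] provides a locally invariant $\mathscr C^2$ graph $y_-=\psi(y_+)$, with $\psi(0)=0$ and $\mathrm D\psi(0)=0$.

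Put $\zeta=y_--\psi(y_+)$. Its derivative along the field is $\mathscr C^1$ and vanishes where $\zeta=0$. By Hadamard's lemma, that derivative equals $J\zeta$ for a continuous matrix function $J$. At $\theta^\star$, the matrix $J$ is minus the negative block of the Hessian, so it is positive definite. Hence, for some $\mu>0$,

$$-\langle\zeta,\mathrm D\zeta\,\nabla_{\mathcal M}G\rangle\ge\mu\|\zeta\|^2\quad\text{on }\mathcal M\text{ near }\theta^\star.\tag{13}$$

Extend $\zeta$ by composition with $\mathrm P_{\mathcal M}$. The extension is $\mathscr C^2$, its derivative at $\theta^\star$ is onto, and

$$\mathrm D\zeta(\theta_k)=\mathrm D\zeta(\bar\theta_k)\Pi_k+O(\rho_k).$$

Let $x_k=\|\zeta(\theta_k)\|$. Let $n_k=\zeta(\theta_k)/x_k$, or a fixed unit vector if $x_k=0$, and put $q_k=-\mathrm D\zeta(\theta_k)^\top n_k$. Expanding $x_{k+1}\ge\langle n_k,\zeta(\theta_{k+1})\rangle$ and using (12) and (13), we obtain

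$$x_{k+1}\ge(1+\mu\gamma_k)x_k-C\gamma_k\sqrt{\eta_k+\rho_k}+\gamma_k\langle q_k,\xi_k\rangle.\tag{14}$$

The vector $q_k$ is $\mathcal F_k$-measurable, and its norm is bounded above and away from zero on $U$. By (C.3), there is $c_2>0$ with

$$\mathbb E[\langle q_k,\xi_k\rangle^2\mid\mathcal F_k]\ge c_2.\tag{15}$$

For a constant $D\ge1$, call the index $k$ *good* if $\theta_k\notin U$, or if

$$x_k\ge D\sqrt{\eta_k}\quad\text{and}\quad\rho_k^2\le D\eta_k.$$

**Step 2: from a good index, $\mathbb P(T<+\infty)\ge1/2$ if $D$ is large.** We may assume $\theta_k\in U$. Put

$$P_j=\prod_{k\le i<j}(1+\mu\gamma_i),\qquad a_j=\gamma_j/P_{j+1}.$$

Then $P_j\to+\infty$ and $\sum_{j\ge k}a_j=1/\mu$. Dividing (11) by $P_{j+1}$ and summing up to $T$ gives

$$\kappa\,\mathbb E\sum_{k\le j<T}a_j\rho_j\le\rho_k^2+C\eta_k\le CD\eta_k.$$

By (14), $x_j/P_j\ge x_k-Y$ for finite $j\in[k,T]$, where

$$Y=C\sum_{k\le i<T}a_i\sqrt{\eta_i+\rho_i}+\sup_j\Big|\sum_{k\le i<j\wedge T}a_i\langle q_i,\xi_i\rangle\Big|.$$

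Use the Cauchy–Schwarz inequality for the first term. For the second, use Doob's inequality and $\sum a_i^2\le\gamma_k/\mu$. This gives $\mathbb EY\le C\sqrt{D\eta_k}$.

For large $D$, we therefore have $Y\le D\sqrt{\eta_k}/2$ with probability at least $1/2$. On this event, $x_j\ge P_jD\sqrt{\eta_k}/2$ until exit. Since $\zeta$ is bounded on $U$, the exit time is finite.

**Step 3: approaching the manifold.** Start at any $k$ with $\theta_k\in U$. If $\theta_j\in U$ and $\rho_j^2>\eta_j$, then (11) and concavity of the square root give

$$\mathbb E[\rho_{j+1}\mid\mathcal F_j]\le\rho_j-\tfrac\kappa2\gamma_j+C\gamma_j\sqrt{\eta_j}\le\rho_j-\tfrac\kappa4\gamma_j.$$

We have $\rho_k\le\kappa/8$ and $\sum_{k\le j<k^+}\gamma_j\ge1$. By optional stopping, with probability at least $1/2$ some $j\in[k,k^+]$ satisfies $\theta_j\notin U$ or $\rho_j^2\le\eta_j$.

**Step 4: the cost of reaching a good index.** Start at $k$ with $\theta_k\in U$ and $\rho_k^2\le\eta_k$. Let $h=D'\sqrt{\eta_k}$ and $T'=T\wedge k^+$. Define a probability measure $\mathbb Q$ by

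$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\prod_{k\le j<T'}\big(1+h\langle q_j,\xi_j\rangle\big).$$

The factors have conditional mean one and are positive for large $k$. For $k\le j<T'$, boundedness and (15) give

$$\|\mathbb E_{\mathbb Q}[\xi_j\mid\mathcal F_j]\|\le Ch,\qquad\mathbb E_{\mathbb Q}[\langle q_j,\xi_j\rangle\mid\mathcal F_j]\ge c_2h.$$

For large $k$, the last term of (11) thus has conditional $\mathbb Q$-mean at most $\kappa\gamma_j\rho_j/2$. Summing (11), we find

$$\mathbb E_{\mathbb Q}\Big[\rho_{T'}^2+\frac\kappa2\sum_{k\le j<T'}\gamma_j\rho_j\Big]\le C\eta_k.$$

On $\{T>k^+\}$, inequality (14) yields $x_{k^+}\ge c_2h-Y'$, where

$$Y'=C\sum_{k\le j<T'}\gamma_j\sqrt{\eta_j+\rho_j}+\Big|\sum_{k\le j<T'}\gamma_j\big\langle q_j,\xi_j-\mathbb E_{\mathbb Q}[\xi_j\mid\mathcal F_j]\big\rangle\Big|.$$

As in Step 2, $\mathbb E_{\mathbb Q}Y'\le C\sqrt{\eta_k}$. By Markov's inequality, there is $C_2$, independent of $D$ and $D'$, such that with $\mathbb Q$-probability at least $1/2$,

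$$Y'\le C_2\sqrt{\eta_k}\quad\text{and}\quad\rho_{T'}^2\le C_2\eta_k.$$

Fix $D\ge e^{2A}C_2$ large enough for Step 2, and set $D'=(D+C_2)/c_2$. The event $E$ that $[k,k^+]$ contains a good index then satisfies $\mathbb Q(E)\ge1/2$.

Using $\log(1+t)\le t$ and $k^+-k\le2e^{2A}/\gamma_k$, we obtain

$$\mathrm{KL}(\mathbb Q,\mathbb P)\le Ch^2(k^+-k)\le C_3\eta_k/\gamma_k$$

for a constant $C_3$. The data-processing inequality gives

$$\mathrm{KL}(\mathbb Q,\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2.$$

Therefore $\mathbb P(E)\ge\frac14\exp(-2C_3\eta_k/\gamma_k)$.

**Step 5: conclusion.** Starting from a large $k_0$, put $k_{n+1}=(k_n^+)^+$. Steps 3 and 4 give a constant $C_4$ such that

$$\mathbb P\big([k_n,k_{n+1}]\text{ contains a good index}\mid\mathcal F_{k_n}\big)\ge\tfrac18\exp(-C_4\eta_{k_n}/\gamma_{k_n}).$$

On $[k_n,k_{n+1})$ the step-sizes sum to at most $4$, and

$$\eta_{k_n}/\gamma_{k_n}\le e^{4A}(1+\delta_k/\gamma_k).$$

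Set $\lambda=e^{4A}C_4$. If $\mathcal S_\delta(\lambda)=+\infty$, the lower bounds above have infinite sum. By the conditional Borel–Cantelli lemma [15], there are almost surely infinitely many good indices.

For a fixed $k'$, let $F$ be the event that $\theta_j\in U$ for all $j\ge k'$. By Step 2, $\mathbb P(F\mid\mathcal F_k)\le1/2$ at every large good index $k$. By Lévy's zero-one law [15], $\mathbb P(F\mid\mathcal F_k)\to\mathbf 1_F$ almost surely. Hence $\mathbb P(F)=0$. A union over $k'$ completes the proof. □

### A.5 Proofs of Corollaries 5.3 and 5.4

*Corollary 5.3.* We use Theorem 5.2(i) throughout. If $\delta_k\ge\epsilon\gamma_k\log k$ eventually, for some $\epsilon>0$, then $\mathcal S_\delta(2/\epsilon)<+\infty$ and the schedule is not safe.

(i) The preceding observation proves necessity. Conversely, fix $\lambda$ and take $\epsilon<(1-a)/(2\lambda)$. For infinitely many $k$ we have $\delta_k\le\epsilon\gamma_k\log k$. For such $k$, every $j\in[k,2k]$ satisfies $\delta_j/\gamma_j\le2\epsilon\log k$. These indices contribute at least a constant times $k^{1-a-2\lambda\epsilon}$, so the series diverges.

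(ii) We may take $\delta_k=k^{-b}\log k+k^{-c/m}$ for large $k$. If $b>a$ and $c\ge am$, then $\delta_k=O(\gamma_k)$ and every series diverges. Otherwise $\delta_k/(\gamma_k\log k)$ is bounded away from zero.

(iii) Condition (2) gives $1/\tau_k=O(\log N_k)=O(k^a)$. Since $t\log(1/t)$ increases near zero, $\delta_k/(\gamma_k\log k)$ is again bounded away from zero. □

*Corollary 5.4.* We first follow the Moreau envelope argument of [16]. The function $G+\frac\Lambda2\|\cdot\|^2$ is convex on $\Xi$. Hence

$$\varphi(\theta)=\min_{\theta'\in\Xi}\big\{G(\theta')+\Lambda\|\theta'-\theta\|^2\big\}$$

has a unique minimizer $\hat\theta$, which depends Lipschitz continuously on $\theta$. Put $t_k=\|\hat\theta_k-\theta_k\|$. By (4),

$$\langle v_k,\hat\theta_k-\theta_k\rangle\le-\Lambda t_k^2/2+C\gamma_k.$$

Nonexpansiveness of $\mathrm P_\Xi$ then yields

$$\mathbb E[\varphi(\theta_{k+1})\mid\mathcal F_k]\le\varphi(\theta_k)-\Lambda^2\gamma_kt_k^2+C\gamma_k^2.$$

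Thus $\sum\gamma_kt_k^2<+\infty$ almost surely, and $\liminf t_k=0$. Since $|t_{k+1}-t_k|\le C\gamma_k$, every late passage of $t_k$ from $\epsilon$ to $2\epsilon$ contributes at least a constant times $\epsilon^3$ to this sum. Therefore $t_k\to0$, and every cluster point is critical.

The cluster set is connected, because the iterates are bounded and their increments vanish. It is also finite, so $\theta_k$ converges. Theorem 5.1 with $\delta_k=\gamma_k$ excludes each of the strict saddles. □
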